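# Douglas-Rachford method from a random start for feasibility problems involving many circles and a large convex set

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the unmodified Douglas-Rachford algorithm for a product of $n$ circles and a closed convex set, with $n$ large. If the convex set is large in a Gaussian sense and is randomly rotated, then with high probability the algorithm converges from a random start to a feasible point, at a linear rate independent of $n$. The circle may be replaced by any compact connected $C^1$ manifold without boundary that lies in no hyperplane. For $n$ circles and $n$ discs linked by a unitary matrix, the algorithm terminates in fewer than $n$ steps with high probability. A sufficiently large constant radius is enough for a random unitary matrix, and the radius $3\sqrt{\log\log n}$ is enough for the discrete Fourier transform.

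**Keywords:** Douglas-Rachford algorithm, non-convex feasibility, random start, finite convergence, concentration of measure.
**Mathematics Subject Classification 2020:** 90C26, 60D05

## 1 Introduction

The *Douglas-Rachford algorithm (DRA)* searches for a common point of two sets by reflecting in each and averaging. It goes back to Douglas and Rachford [2], and its convergence for intersecting convex sets is due to Lions and Mercier [3].

Many of its best known uses are non-convex [4, 5]. Typically one set is a product of very many small non-convex sets, and the starting point is random. Prescribing the moduli of $n$ complex numbers, for example, gives a product of $n$ circles.

The theory has stayed some way from this situation. Regularity assumptions give convergence from points near a solution [6, 7, 8], and the global analysis of Li and Pong [9] concerns a damped iteration. Global results for the DRA itself treat special pairs: a sphere and a line (Borwein and Sims [10], Benoist [11]), a half-space and a closed set [12], or a hyperplane and certain graphs [13]. Finite convergence is studied in [14]. Srivastava and Pattanaik [1] examined one circle and one disc in the plane, where the iterates reach the intersection in finitely many steps. For a sphere and a general convex set, Borwein and Giladi [15] obtained an ergodic estimate for an approximating operator. An ellipse and a line already exhibit attracting cycles [16].

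Here we ask what becomes of the problem of [1] when there are many circles and many discs. For large $n$ and with high probability, we prove the following.

- Let $A$ be a product of $n$ copies of a manifold as in the abstract, centred and normalized. Let $B$ be a random rotation of **any** closed convex set which, after shrinking by a fixed factor, has Gaussian measure at least $e^{-cn}$, with $c$ small. Then the DRA converges linearly from a random point of $A$ (Theorem 4.2). For circles the rate is any fixed number above $1/\sqrt2$. An incoherence condition can replace the rotation (Theorem 4.1).
- For $n$ circles and $\alpha n$ Gaussian disc constraints, the DRA works down to the feasibility threshold for the radius, up to a factor tending to one as $\alpha\to\infty$ (Corollary 4.1).
- For $n$ circles and $n$ discs of large constant radius, linked by a random unitary matrix, the DRA terminates (Theorem 4.3).
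- It also terminates for discs of radius $3\sqrt{\log\log n}$ and any **deterministic** unitary matrix with entries $O(n^{-1/2})$, such as the Fourier matrix (Theorem 4.4).

The starting point can be at distance of order $\sqrt n$ from every solution. To our knowledge, no convergence theorem for the unmodified DRA from a random start was available for these problems. They are all underdetermined, and we make no claim about recovering a unique signal or about convergence from all starting points at once.

Some ideas come from other subjects. Our largeness hypotheses are modelled on those of Rothvoss [17] and of Lovett and Meka [18] in discrepancy theory. The sparsity of the residuals produced by clipping was exploited by Lyubarskii and Vershynin [19]. For circles and discs linked by a unitary matrix, solutions exist even for radius one [20], and alternating projections have been used to look for them [21]. The new point in that case is that the DRA provably finds a solution.

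Section 2 fixes the notation and lists the results we quote. Section 3 puts the algorithm in a convenient form. Section 4 contains the theorems, and the appendix supplies two auxiliary proofs.

## 2 Preliminaries and Notations

Let $M\subset\mathbb R^d$ be a compact connected $C^1$ submanifold without boundary that lies in no affine hyperplane. Let $\nu$ be its normalized surface measure. We translate and scale so that $\int q\,d\nu=0$ and $\int|q|^2d\nu=1$. The main example is the unit circle $\mathbb T\subset\mathbb C=\mathbb R^2$.

In the real Euclidean space $X=(\mathbb R^d)^n$ we consider the problem

$$\text{Find}\quad x\in A\cap B,\qquad A=M^n,\tag{2.1}$$

where $B$ is nonempty, closed and convex. The blocks of $x$ are $x(1),\dots,x(n)$, and $x_J$ is obtained by setting the blocks outside $J$ to zero. We write $P_A,P_B$ for the projectors and $R_A=2P_A-Id$, $R_B=2P_B-Id$ for the reflectors. The support function $\sigma_B(u)=\sup_{b\in B}\langle u,b\rangle$ satisfies

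$$\langle u,x\rangle\le\sigma_B(u)+\operatorname{dist}(x,B)\qquad(\|u\|=1).\tag{2.2}$$

Let $\Pi_q$ be the orthogonal projector onto the tangent space of $M$ at $q$, and put

$$\Theta=\int\Pi_q\,d\nu(q),\qquad\Gamma=Id-\Theta,\qquad\gamma=\|\Gamma\|.$$

These matrices act on $X$ block by block, and both are positive definite. Indeed, if $\Theta u=0$, then $\langle u,\cdot\rangle$ is constant on $M$, so $u=0$. If $\Gamma u=0$, then $u$ is tangent everywhere; it is also normal where $\langle u,\cdot\rangle$ is largest, so $u=0$. Thus $0<\gamma<1$. For the circle, $\Theta=\Gamma=\frac12Id$.

**We fix a rate $\kappa\in(\sqrt\gamma,1)$.** The letters $c,C$ denote positive constants that may change from line to line. They may depend on $M$, $\kappa$ and the fixed parameters of a theorem, but never on $n$ or $B$. In all probabilistic statements, $n$ is sufficiently large in terms of the same parameters.

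A *random point of $A$* has law $\nu^{\otimes n}$. The vector $g\in X$ is centred Gaussian with covariance $Id/d$, so that $\mathbb E\|g\|^2=n$. We set $\ell(W)=\mathbb E\sup_{u\in W}\langle u,g\rangle$.

**Fact 2.1** (Concentration [22]). *Let $f:X\to\mathbb R$ be $L$-Lipschitz. Let $z$ be $g$, a uniform point of the sphere of radius $\sqrt n$, or a random point of $\mathbb T^n$. Then*
$$\mathbb P(|f(z)-\mathbb Ef(z)|\ge t)\le2e^{-ct^2/L^2}.$$
*If $f$ is convex, this also holds for a random point of $M^n$, by Talagrand's inequality. The constant $c$ depends only on $M$.*

**Fact 2.2** (Sudakov [23]). *A nonempty bounded set $W\subset X$ contains a $t$-net with at most $\exp(C\ell(W)^2/t^2)$ points, where $C$ depends only on $d$.*

**Fact 2.3** (Rudelson and Vershynin [24]; see also [25, Chapter 12]). *Let $f_1,\dots,f_n\in\mathbb R^{2n}$ have entries of modulus at most $b$, and suppose $\sum_j\langle f_j,w\rangle^2\le\|w\|^2$ for all $w$. For independent random signs $\chi_j$ and $1\le s\le n$,*
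$$\mathbb E\sup_w\Big|\sum_j\chi_j\langle f_j,w\rangle^2\Big|\le Cb\sqrt s\,\log^2n,$$
*where $C$ is absolute and $w$ ranges over the unit vectors with at most $s$ nonzero entries.*

**Fact 2.4** ([15, Proposition 2.1]). *For $0\le t<1$, the reflector $R_{\mathbb T}$ is $\frac{1+t}{1-t}$-Lipschitz on $\{z:|z|\ge1-t\}$.*

## 3 Algorithm

**Assumption 3.1.** *The starting point $x_0$ belongs to $A$. In probabilistic statements it is a random point of $A$, independent of $B$, unless we say otherwise.*

The DRA is the iteration

$$a_k\in P_Ax_k,\qquad y_k=2a_k-x_k,\qquad b_k=P_By_k,\qquad x_{k+1}=x_k-a_k+b_k.\tag{3.1}$$

Any nearest point $a_k$ may be chosen. Put $D=\operatorname{dist}(x_0,B)$. We say that the DRA *converges at rate $\kappa$* from $x_0$ if every sequence (3.1) has a limit $x^*\in A\cap B$ and

$$\|x_k-x^*\|\le C_0\kappa^kD\qquad(k\ge0).\tag{3.2}$$

Here $C_0$ is a constant, supplied by Proposition 4.1, that depends only on $M$ and $\kappa$.

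We shall follow the vectors $v_k=y_k-b_k$, which are outward normals to $B$ at $b_k$. They satisfy $x_{k+1}=a_k-v_k$. Since $a_{k+1}(j)$ is at least as close to $x_{k+1}(j)$ as $a_k(j)$ is,

$$|a_{k+1}(j)-a_k(j)|\le2|v_k(j)|.\tag{3.3}$$

The idea of the proofs is that normals to $B$ can hardly distinguish $a_{k+1}-a_k$ from $-\Theta v_k$. Accordingly, we define

$$e_k=a_{k+1}-a_k+\Theta v_k,\qquad\xi_k=2e_k-e_{k-1},$$

with $a_{-1}=a_0$ and $v_{-1}=e_{-1}=0$. The error $e_k$ need not be small compared with $v_k$, but $\|e_k\|\le3\|v_k\|$. From $y_k=2a_k-a_{k-1}+v_{k-1}$ we get

$$y_{k+1}-y_k=(2\Gamma-Id)v_k-\Gamma v_{k-1}+\xi_k.\tag{3.4}$$

Progress is measured by the number $\rho_k\ge0$ given by

$$\rho_k^2=\langle\Theta v_k,v_k\rangle+\langle\Gamma(v_k-v_{k-1}),v_k-v_{k-1}\rangle.$$

Then $\rho_0=D$. By positive definiteness and (3.4),

$$\rho_k\le\|v_k\|+\|v_{k-1}\|\le C\rho_k,\qquad\|y_{k+1}-y_k\|\le C\rho_k.\tag{3.5}$$

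We fix $R\ge1$, depending only on $M$ and $\kappa$, such that

$$\max\{\|v_k\|,\|y_{k+1}-y_k\|\}\le(1-\kappa)R\rho_k.\tag{3.6}$$

## 4 Main Results

### 4.1 A criterion for convergence

In this subsection, we show that the DRA converges if the errors $e_k$ are almost orthogonal to the relevant normals of $B$.

**Lemma 4.1.** *For every $k\ge0$, we have $\rho_{k+1}^2\le\gamma\rho_k^2+2\langle v_{k+1}-\gamma v_k,\xi_k\rangle$.*

*Proof.* Write $v=v_k$, $w=v_{k+1}$, $z=v_k-v_{k-1}$ and $p=w-\gamma v$. By (3.4),
$$b_{k+1}-b_k=\Gamma(v+z)-w+\xi_k.$$
Convexity of $B$ gives $\langle w,b_{k+1}-b_k\rangle\ge0\ge\langle v,b_{k+1}-b_k\rangle$. Hence
$$\langle p,w-\Gamma(v+z)\rangle\le\langle p,\xi_k\rangle.$$
Expanding both sides verifies the identity
$$\begin{aligned}&\gamma\rho_k^2-\rho_{k+1}^2+2\langle p,w-\Gamma(v+z)\rangle\\&\qquad=\|p-\Gamma z\|^2+\langle\Gamma(\gamma Id-\Gamma)z,z\rangle+(1-\gamma)\langle(\gamma Id-\Gamma)v,v\rangle.\end{aligned}$$
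All three terms on the right are nonnegative. ∎

A cone $N\subset X$, not necessarily convex, is *admissible* if $y-P_By\in N$ whenever $\|y-x_0\|\le RD$. Given $\varepsilon>0$, step $k$ is *good* for $N$ if

$$|\langle u,e_k\rangle|\le\varepsilon\|u\|\|v_k\|\quad\text{for all }u\in N.\tag{4.1}$$

**Proposition 4.1.** *Let $\varepsilon$ be small enough in terms of $M$ and $\kappa$, and let $N$ be admissible. If all steps before $k$ are good, then*
$$\rho_{l+1}\le\kappa\rho_l\quad(l<k),\qquad\sum_{l\le k}\|v_l\|\le RD,\qquad v_0,\dots,v_{k+1}\in N.$$
*If all steps are good, then (3.2) holds for some $x^*\in A\cap B$.*

*Proof.* By (3.6), the first assertion implies the second. It also gives $\|y_l-x_0\|\le RD$ for $l\le k+1$, and hence the third.

The first assertion is empty for $k=0$. Suppose that it holds for $k$ and that step $k$ is also good. Since $v_k,v_{k+1}\in N$, Lemma 4.1, (4.1) and (3.5) give
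$$\rho_{k+1}^2\le\gamma\rho_k^2+C\varepsilon\rho_k\rho_{k+1}.$$
Thus $\rho_{k+1}\le(\sqrt\gamma+C\varepsilon)\rho_k\le\kappa\rho_k$ for small $\varepsilon$.

If all steps are good, then $\|v_k\|\le R\kappa^kD$. By (3.3), $a_k$ tends to some $x^*\in A$, with $\|a_k-x^*\|\le C\kappa^kD$. The relation $x_k=a_{k-1}-v_{k-1}$ gives (3.2). Finally $b_k=2a_k-x_k-v_k\to x^*$, so $x^*\in B$. ∎

From now on $\varepsilon$ is fixed. For the circle we take it small enough for Proposition 4.2 as well. To verify (4.1), we use the notation

$$Q(u,v)=\sum_j\langle u(j),(\Theta-\Pi_{x_0(j)})v(j)\rangle,\qquad h_k(j)=\sum_{l\le k}|v_l(j)|.$$

The form $Q$ is symmetric, and its $j$-th term has modulus at most $|u(j)||v(j)|$.

**Lemma 4.2.** *There is $\eta\in(0,\frac12]$, depending only on $M$ and $\varepsilon$, such that with $J_k=\{j:h_k(j)>\eta\}$,*
$$|\langle u,e_k\rangle|\le|Q(u,v_k)|+\Big(\frac\varepsilon4\|u\|+3\|u_{J_k}\|\Big)\|v_k\|\qquad(u\in X).$$

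*Proof.* Fix $j$ and put $q_0=x_0(j)$, $q=a_k(j)$, $q'=a_{k+1}(j)$ and $v=v_k(j)$. Then
$$e_k(j)-(\Theta-\Pi_{q_0})v=q'-q+\Pi_{q_0}v,$$
and by (3.3) this vector has length at most $3|v|$. As $q'$ is a nearest point to $q-v$, we have $\Pi_{q'}(q-v-q')=0$. So the same vector equals
$$(Id-\Pi_{q'})(q'-q)+(\Pi_{q_0}-\Pi_{q'})v.$$
If $j\notin J_k$, then $|q'-q|\le2|v|\le2\eta$ and $|q'-q_0|\le2\eta$. On a compact $C^1$ manifold, the tangent projector is uniformly continuous and $(Id-\Pi_{q'})(q'-q)=o(|q'-q|)$ uniformly. Hence the length is at most $\varepsilon|v|/4$ when $\eta$ is small. The Cauchy-Schwarz inequality completes the proof. ∎

### 4.2 Convergence for a fixed convex set

In this subsection, we show that a large convex set has so few relevant normals that a random start handles all of them together.

Put $\tau=\varepsilon/10$. We call $B$ *$\beta$-incoherent* if every unit vector $u$ with $\sigma_B(u)\le\beta\sqrt n$ satisfies $\|u_J\|\le\tau$ whenever $|J|\le\beta n$. Some condition of this kind is needed, since the very large set $\{x:x(1)=0\}$ misses $\mathbb T^n$.

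**Theorem 4.1.** *For every $\lambda>1$ and $\beta\in(0,1)$ there are $\delta_0,c>0$ with the following property. If $B$ is $\beta$-incoherent and*
$$\mathbb E\operatorname{dist}(\lambda x_0,B)\le\delta_0\sqrt n,\tag{4.2}$$
*then the DRA converges at rate $\kappa$ with probability at least $1-e^{-cn}$.*

*Proof.* The constants $C$ in this proof do not depend on $\delta_0$.

**Step 1: an admissible cone.** Since $\mathbb Ex_0=0$, Jensen's inequality gives $\operatorname{dist}(0,B)\le\delta_0\sqrt n$. By Fact 2.1 and convexity of the distance, outside an exponentially unlikely event,
$$\operatorname{dist}(\lambda x_0,B)\le2\delta_0\sqrt n\quad\text{and hence}\quad D\le2\delta_0\sqrt n.\tag{4.3}$$
Let $y\notin B$ satisfy $\|y-x_0\|\le RD$, and let $u$ be the unit vector along $y-P_By$. Then (2.2) and (4.3) give
$$\sigma_B(u)=\langle u,P_By\rangle\le\langle u,x_0\rangle+RD\le\lambda^{-1}\sigma_B(u)+2(R+1)\delta_0\sqrt n.$$
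Therefore $u$ lies in the nonrandom set
$$W=\{u:\|u\|=1,\ \sigma_B(u)\le\delta_1\sqrt n\},\qquad\delta_1=\frac{2\lambda(R+1)}{\lambda-1}\delta_0.\tag{4.4}$$
So the cone $N$ generated by $W\cup\{0\}$ is admissible. We require $\delta_1\le\beta$. If $W$ is empty, then all steps are good, so assume that it is not.

**Step 2: a small net.** By (2.2) and (4.2), $\mathbb E\sup_{u\in W}\langle u,x_0\rangle\le C\delta_0\sqrt n$. Lemma 5.1 with $t=\delta_0^{-1/2}$ gives $\ell(W)\le C\sqrt{\delta_0n}$. By Fact 2.2, $W$ contains a $\tau$-net with at most $e^{C\delta_0n}$ points.

**Step 3: the form $Q$.** Fix $u,v$ in the net and let $J=\{j:|u(j)|^2>1/(\beta n)\}$. Then $|J|\le\beta n$, so by incoherence the terms of $Q(u,v)$ with $j\in J$ contribute at most $\tau$. The other terms are independent and centred, and
$$\sum_{j\notin J}|u(j)|^2|v(j)|^2\le\frac1{\beta n}.$$
By Hoeffding's inequality, their sum exceeds $\tau$ in modulus with probability at most $2e^{-\tau^2\beta n/2}$. For small $\delta_0$, a union bound over the pairs of net points leaves an exponentially small probability. Passing from the net to $W$ costs $2\tau$, so
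$$|Q(u,v)|\le4\tau\|u\|\|v\|\qquad(u,v\in N).\tag{4.5}$$

**Step 4: induction.** Assume (4.3) and (4.5), and suppose that all steps before $k$ are good. Proposition 4.1 gives $v_k\in N$ and $\|h_k\|\le RD$. Thus
$$|J_k|\le4R^2\delta_0^2n/\eta^2\le\beta n$$
for small $\delta_0$. For $u\in N$, Lemma 4.2 and incoherence yield
$$|\langle u,e_k\rangle|\le(4\tau+\varepsilon/4+3\tau)\|u\|\|v_k\|\le\varepsilon\|u\|\|v_k\|.$$
Hence all steps are good, and Proposition 4.1 applies. ∎

### 4.3 Convergence for a convex set in general position

In this subsection, we remove the incoherence assumption by a random rotation. Only the size of the convex set then matters.

**Theorem 4.2.** *For every $\lambda>1$ there are $\delta,c>0$ with the following property. Let $K\subset X$ be a closed convex set such that*
$$\mathbb E\operatorname{dist}(\lambda g,K)\le\delta\sqrt n;\tag{4.6}$$
*this holds in particular if $\mathbb P(\lambda g\in K)\ge e^{-cn}$. Let $B=U^{-1}K$, where $U$ is a Haar distributed orthogonal map. Then the DRA converges at rate $\kappa$ with probability at least $1-e^{-cn}$.*

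*If $M=\mathbb T$, then $U$ may instead be Haar unitary, and $x_0$ may be any point of $A$ prescribed independently of $U$.*

*Proof.* If (4.6) fails, Fact 2.1 gives $\mathbb P(\lambda g\in K)\le2e^{-c\delta^2n/\lambda^2}$. This proves the sufficient condition, after decreasing $c$. We now check the two hypotheses of Theorem 4.1.

**Incoherence.** Let $W'$ be the set of unit vectors with $\sigma_K(u)\le\beta\sqrt n$. We may assume that it is nonempty. The corresponding set for $B$ is $U^{-1}W'$. If $\delta\le\beta$, then (2.2) gives $\ell(W')\le2\beta\sqrt n$. So $W'$ has a $\tau/2$-net with at most $e^{C\beta^2n}$ points.

For a net point $u$, the vector $\omega=U^{-1}u$ is uniform on the unit sphere, and $\mathbb E|\omega(j)|^4\le3/n^2$. The function
$$f(\omega)=\max_{|J|\le\beta n}\|\omega_J\|\le\Big(\beta n\sum_j|\omega(j)|^4\Big)^{1/4}$$
is $1$-Lipschitz and has mean at most $(3\beta)^{1/4}$. If this number is at most $\tau/4$, then $\mathbb P(f(\omega)>\tau/2)\le2e^{-c\tau^2n}$. Neither $C$ nor $c$ depends on $\beta$. Hence we can fix $\beta$ so small that $B$ is $\beta$-incoherent outside an exponentially unlikely event.

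**Size.** Take $\delta_0$ from Theorem 4.1 and put $\delta=\min\{\beta,\delta_0/3\}$. The vector $z=\sqrt n\,Ux_0/\|x_0\|$ has the same law as $\sqrt n\,g/\|g\|$. Both $\|g\|^2$ and $\|x_0\|^2$ have mean $n$ and variance $O(n)$, so both norms differ from $\sqrt n$ by $O(1)$ in mean. Consequently $\mathbb E\operatorname{dist}(\lambda z,K)\le\delta\sqrt n+C$, and
$$\mathbb E[\operatorname{dist}(\lambda x_0,B)\mid U]\le2\delta\sqrt n+C+\mathbb E\big[(\operatorname{dist}(\lambda z,K)-2\delta\sqrt n)_+\mid U\big].$$
By Fact 2.1, the last term has exponentially small mean. By Markov's inequality it is at most $1$ outside an exponentially unlikely set of maps $U$. Then (4.2) holds, and Theorem 4.1 applies conditionally on $U$.

**Prescribed start.** Let $M=\mathbb T$. By Fubini's theorem, the probability bound holds for at least one fixed start $x_0$. Given $x\in\mathbb T^n$, take the diagonal unitary matrix $\Lambda$ with $\Lambda x=x_0$. The isometry $\Lambda^{-1}$ preserves $A$ and carries the iteration for $(U,x_0)$ to that for $(U\Lambda,x)$. Since $U\Lambda$ has the law of $U$, the bound holds for $x$. ∎

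**Remark 4.1.** *The theorem is false for $\lambda=1$: the ball of radius $(1-\delta/2)\sqrt n$ satisfies (4.6) and misses $\mathbb T^n$. The theorem covers subspaces of small proportional codimension and products of discs of large fixed radius. In both examples $D$ is a small multiple of $\sqrt n$, while $P_{\mathbb T^n}$ is already multivalued at distance $1$ from each solution. Thus the start lies far outside the neighbourhoods used in local theory.*

For many disc constraints, Theorem 4.2 reaches the feasibility threshold to first order.

**Corollary 4.1.** *Let $M=\mathbb T$ and $\lambda>1$, and fix $\alpha$ sufficiently large in terms of $\lambda$ and $\kappa$. Let $G$ be an $m\times n$ matrix, $m=\lceil\alpha n\rceil$, of independent centred complex Gaussian entries of variance $1/n$. Put $B=\{x:\|Gx\|_\infty\le r\}$. With probability tending to one as $n\to\infty$:*

1. *if $r\ge\lambda\sqrt{\log\alpha}$, the DRA converges at rate $\kappa$;*
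2. *if $r\le\lambda^{-1}\sqrt{\log\alpha}$, then $A\cap B=\emptyset$.*

*Proof.* Part 2 is proved in the appendix. For part 1, put $\lambda_1=\lambda^{1/3}$. With probability tending to one, all rows of $G$ have norm at most $\lambda_1$. For such a $G$, the vector $\lambda_1g$ violates a given constraint with probability at most $e^{-r^2/\lambda_1^4}\le\alpha^{-\lambda_1^2}$.

Symmetric convex sets are positively correlated under a centred Gaussian measure [26]. Hence, for large $\alpha$,
$$\mathbb P(\lambda_1g\in B\mid G)\ge(1-\alpha^{-\lambda_1^2})^m\ge e^{-cn},$$
where $c$ is the constant of Theorem 4.2 for $\lambda_1$. That theorem applies to $U^{-1}B$ for an independent Haar unitary $U$, and $U^{-1}B$ has the same law as $B$. ∎

### 4.4 Finite convergence for circles and discs

In this subsection, we prove that the algorithm reaches a solution exactly. For the rest of Section 4, $M=\mathbb T$, $\kappa=3/4$ and
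$$B=\{x\in\mathbb C^n:|(Ux)(i)|\le r_i\text{ for all }i\},\tag{4.7}$$
where $U$ is unitary and $r_i\in[0,\infty]$.

If $z=(Uy)(i)$, then the $i$-th entry of $U(y-P_By)$ has modulus $(|z|-r_i)_+$ and the same argument as $z$. Let $N_s$ be the cone of all $u$ such that $Uu$ has at most $s$ nonzero entries. Then $N_s$ is admissible exactly when
$$\text{every }y\text{ with }\|y-x_0\|\le RD\text{ violates at most }s\text{ of the constraints (4.7).}\tag{4.8}$$

The next proof uses a quantitative form of the classical fact that $t_{l+1}\le t_l-p\,t_{l-1}$ has no positive solution when $p>1/4$; see [27].

**Proposition 4.2.** *Let $\varepsilon$ be a sufficiently small absolute constant. Suppose that (4.8) holds, all steps are good for $N_s$, and $r=\min_ir_i>0$. Then $x_k\in A\cap B$ for some*
$$k\le C\big(1+s+\log_+(D/r)\big),$$
*and the sequence is constant from then on.*

*Proof.* The constants below do not depend on $\varepsilon$. Put $z_k=Uy_k$, $w_k=Uv_k$ and $\zeta_k=U\xi_k$. Equation (3.4) becomes
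$$z_{k+1}=z_k-\tfrac12w_{k-1}+\zeta_k.\tag{4.9}$$
Let $V_k(i)=\sum_{l\ge k}|z_{l+1}(i)-z_l(i)|$. Proposition 4.1, (3.6) and (4.1) give
$$\|V_k\|\le R\rho_k,\qquad\sum_{l\ge k}\|(\zeta_l)_S\|\le C\varepsilon\rho_k\quad\text{whenever }|S|\le s.\tag{4.10}$$

Call $i$ *active* at time $l$ if $w_l(i)\ne0$. At most $s$ indices are ever active. To see this, replace each such entry of $z_0$ by its value at an active time. The resulting vector is within $\|V_0\|\le RD$ of $z_0$, so (4.8) applies.

**Claim.** There is an absolute integer $L$ with the following property. If $k\ge1$, $\rho_k>0$ and $R\rho_{k-1}\le r/4$, then some index active at time $k-1$ or $k$ is inactive at all times $l\ge k+L$.

Let $S$ be the set of indices active at time $k-1$ or $k$, and suppose that each is active again at some time $l\ge k+L$. Fix $i\in S$ and omit it from the notation. The limit $z_\infty$ of $z_l$ satisfies
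$$|z_\infty|\ge r_i-V_{k+L}\ge3r_i/4,\qquad|z_l-z_\infty|\le r_i/4\quad(l\ge k-1).$$
So the angle between $z_l$ and $\omega=z_\infty/|z_\infty|$ is at most $\arcsin\frac13$. It follows that $\operatorname{Re}(\bar\omega w_l)\ge0.9|w_l|$ for $l\ge k-1$. Set
$$t_l=\sum_{p\ge l}|w_p|,\qquad F=V_{k+L}+\sum_{p\ge k}|\zeta_p|.$$
Summing (4.9) from $l$ to infinity, we obtain for $l\ge k$
$$t_l-t_{l+1}=|w_l|\ge\operatorname{Re}(\bar\omega z_l)-r_i\ge0.45\,t_{l-1}-F.$$
Apply this with $l=k+2,k+1,k$, and use $t_k\le t_{k-1}$:
$$\begin{aligned}0\le t_{k+3}&\le0.55\,t_{k+1}-0.45\,t_k+2F\\&\le0.1\,t_k-0.2475\,t_{k-1}+2.55F\\&\le-0.1475\,t_{k-1}+2.55F.\end{aligned}$$
Thus $|w_{k-1}(i)|$ and $|w_k(i)|$ are at most $18F(i)$ for each $i\in S$. By (3.5) and (4.10),
$$\rho_k\le36\|F_S\|\le C(\kappa^L+\varepsilon)\rho_k.$$
This is impossible for large $L$ and small $\varepsilon$, which proves the claim.

The condition $R\rho_{k-1}\le r/4$ holds from some time $k_0\le C(1+\log_+(D/r))$ onwards. If $\rho_k$ were positive at all the times $k_0+p(L+1)$, $0\le p\le s$, the claim would give $s+1$ indices with different last active times. Hence $\rho_k=0$ at one of these times. Then $v_{k-1}=v_k=0$, so $x_k=a_{k-1}\in A$ and $x_k=y_k\in B$. Such a point is fixed by (3.1). ∎

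**Theorem 4.3.** *There are absolute constants $r_0,c,C>0$ with the following property. Let $U$ be Haar unitary, let all radii in (4.7) equal $r\ge r_0$, and let $x_0\in\mathbb T^n$ be prescribed independently of $U$. With probability at least $1-e^{-cn}$, the DRA converges at rate $3/4$ and reaches $A\cap B$ within $C(n/r^2+\log n)$ steps.*

*Proof.* As in the proof of Theorem 4.2, it is enough to treat a random start. For $K=\{z:\|z\|_\infty\le r\}$,
$$\mathbb E\operatorname{dist}(2g,K)^2=4n\,\mathbb E(|g(1)|-r/2)_+^2\le4ne^{-r^2/4}.$$
So (4.6) holds with $\lambda=2$ if $r_0$ is large. The proofs of Theorems 4.1 and 4.2 show that, with the required probability, (4.3) holds and all steps are good for the cone generated by $W$ in (4.4). Here $\delta_1=4(R+1)\delta_0$.

If $\|y-x_0\|\le RD$, then (4.3) gives
$$\operatorname{dist}(y,\tfrac12B)\le(2R+1)\delta_0\sqrt n\le\tfrac12\delta_1\sqrt n.$$
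Each constraint of $B$ violated by $y$ contributes more than $r^2/4$ to the square of this distance. Thus (4.8) holds with $s=\lfloor\delta_1^2n/r^2\rfloor$.

A unit vector $u\in N_s$ has $\sigma_B(u)=r\|Uu\|_1\le r\sqrt s\le\delta_1\sqrt n$, so it belongs to $W$. Hence all steps are good for $N_s$. Since $D\le\sqrt n$, Proposition 4.2 gives the result. ∎

### 4.5 Circles and discs linked by the Fourier transform

In this subsection, the problem is deterministic and only the start is random. Theorem 4.1 is not suited to it, because a vector and its Fourier transform can both be concentrated on small sets. We show instead that no coordinate moves far, so that the sets $J_k$ are empty.

**Theorem 4.4.** *For every $\mu\ge1$ there are $c_0,c,C>0$ with the following property. Let $U$ be a unitary matrix whose entries have modulus at most $\mu/\sqrt n$, and let the radii in (4.7) satisfy*
$$\sum_ie^{-r_i^2/2}\le\frac{c_0n}{\log^4n}.\tag{4.11}$$
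*With probability at least $1-e^{-c\log^2n}$, the DRA converges at rate $3/4$. If all $r_i\ge1$, then on the same event it reaches $A\cap B$ within $Cn/\log^4n$ steps. In particular, this applies when all $r_i=3\sqrt{\log\log n}$.*

*Proof.* Let $s=\lfloor c_1n/\log^4n\rfloor$. The small constant $c_1$ is chosen in Step 1, and $c_0$ is chosen afterwards. With $\theta=\mu\sqrt{2s/n}\le\mu\sqrt{2c_1}/\log^2n$, we have
$$\|u\|_\infty\le\theta\|u\|\qquad(u\in N_{2s}).\tag{4.12}$$

**Step 1: the form $Q$.** For the circle, $\Pi_qv=\frac12(v-q^2\bar v)$. Hence
$$Q(u,u)=\frac12\sum_j\Big[\big(\operatorname{Re}\overline{x_0(j)}u(j)\big)^2-\big(\operatorname{Im}\overline{x_0(j)}u(j)\big)^2\Big].$$
Let $Z$ be the supremum of $|Q(u,u)|$ over the unit vectors in $N_{2s}$.

Rotating $x_0(j)$ through a right angle preserves its law and changes the sign of the $j$-th term. We may therefore insert independent random signs without changing $\mathbb EZ$. For fixed $x_0$, the real and imaginary parts above are real linear functionals of $Uu\in\mathbb R^{2n}$, with coefficients at most $\mu/\sqrt n$. The squares in each family sum to at most $\|u\|^2$. Applying Fact 2.3 to both families, with sparsity $4s$, gives
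$$\mathbb EZ\le C\mu\sqrt{c_1}\le\varepsilon/4$$
for small $c_1$.

By (4.12), $Z$ is a $\theta$-Lipschitz function of $x_0\in\mathbb T^n$. So $Z\le\varepsilon/2$ with probability at least $1-2e^{-c\log^4n}$. For unit vectors $u,v\in N_s$ we have $u\pm v\in N_{2s}$, and polarization then gives
$$|Q(u,v)|\le\varepsilon/2.\tag{4.13}$$

**Step 2: admissibility.** Let $B'\subset B$ be the set (4.7) with radii $(r_i-1)_+$, and put $D'=\operatorname{dist}(x_0,B')\ge D$.

The multinomial expansion gives $\mathbb E|(Ux_0)(i)|^{2p}\le p!$ for every integer $p\ge0$. Thus $\mathbb E\exp(\frac34|(Ux_0)(i)|^2)\le4$, and
$$\mathbb E(|(Ux_0)(i)|-t)_+^2\le Ce^{-3t^2/4}\qquad(t\ge0).$$
Since $\frac34(t-1)_+^2\ge\frac12t^2-\frac32$ for $t\ge0$, we get $\mathbb E(D')^2\le C\sum_ie^{-r_i^2/2}$.

Choose $c_0$ so small that $\mathbb ED'\le\sqrt s/(4R+4)$ and at most $s/2$ radii are below $1$. By Fact 2.1, with probability at least $1-2e^{-cs}$,
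$$D'\le\sqrt s/(2R+2).\tag{4.14}$$
Then $\|y-x_0\|\le RD$ implies $\operatorname{dist}(y,B')^2\le s/4$. Such a $y$ violates at most $s/4$ of the constraints of $B$ with $r_i\ge1$. This proves (4.8).

Let $G_0$ be the set of starts satisfying $Z\le\varepsilon/2$ and (4.14). Proposition 4.1, Lemma 4.2 and (4.13) give the following rule:

$(\ast)$ *If $x_0\in G_0$, all steps before $k$ are good for $N_s$, and $\|h_k\|_\infty\le\eta$, then step $k$ is good for $N_s$.*

**Step 3: the first iterations.** Put $k_1=\lceil4\log n\rceil$ and $\eta_1=\eta/(2k_1)$. For $k<k_1$, define
$$G_{k+1}=\{x_0\in G_k:\|v_k\|_\infty\le\eta_1\}.$$
On $G_k$, all coordinates of $x_0,\dots,x_k$ have modulus at least $1-\eta_1$. So $v_k$ is uniquely determined there, and the definition makes sense. Since $A$, $B$ and $G_0$ are symmetric about the origin, induction shows that $G_k=-G_k$ and that $v_k$ is an odd function of $x_0\in G_k$. By $(\ast)$ and Proposition 4.1, $v_k\in N_s$ on $G_k$.

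Put $L_1=(1+\eta_1)/(1-\eta_1)$. The maps $R_B$ and $Id-P_B$ are nonexpansive. By Fact 2.4, both $\frac12(Id+R_BR_A)$ and $(Id-P_B)R_A$ are $L_1$-Lipschitz on the set of vectors whose coordinates have modulus at least $1-\eta_1$. Hence $x_0\mapsto v_k$ is Lipschitz on $G_k$ with constant $L_1^{k_1}\le3$.

The difference of two values of this map lies in $N_{2s}$. By (4.12), each coordinate $v_k(j)$ is therefore $3\theta$-Lipschitz on $G_k$.

Extend its real part to a $3\theta$-Lipschitz function $f$ on $X$, by McShane's extension theorem. The function $\frac12(f(x)-f(-x))$ is another such extension, and it has mean zero on $\mathbb T^n$. Treat the imaginary part in the same way. Fact 2.1 and a union bound over $j$ give
$$\mathbb P(G_k\setminus G_{k+1})\le4ne^{-c\eta_1^2/\theta^2}\le4ne^{-c\log^2n}.$$
Summing over $k<k_1$ and decreasing $c$, we find $\mathbb P(G_{k_1})\ge1-e^{-c\log^2n}$.

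**Step 4: the remaining iterations.** Let $x_0\in G_{k_1}$. The steps before $k_1$ are good by $(\ast)$. If $k\ge k_1$ and all steps before $k$ are good, then Proposition 4.1, (3.6) and $D\le\sqrt n$ give
$$\|h_k\|_\infty\le\eta/2+R(3/4)^{k_1}\sqrt n\le\eta.$$
So $(\ast)$ shows that all steps are good. Propositions 4.1 and 4.2 finish the proof. ∎

**Remark 4.2.** *One may take $r_i=0$ on any set of at most $c_0n/\log^4n$ indices and $r_i=\infty$ elsewhere. For the Fourier matrix, (3.1) is then Fienup's hybrid input-output algorithm with parameter one [5], with constant magnitudes and a large prescribed support. Theorem 4.4 gives its linear convergence from random phases. We do not know whether discs of constant radius suffice in the Fourier case, as they do in Theorem 4.3.*

## 5 Appendix

We first prove the comparison used in Theorem 4.1.

**Lemma 5.1.** *Let $W$ be a nonempty set of unit vectors, let $x_0$ be a random point of $A$, and let $t>0$. Then*
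$$\ell(W)\le Ct\,\mathbb E\sup_{u\in W}\langle u,x_0\rangle+C\sqrt n/t,$$
*where $C$ depends only on $M$.*

*Proof.* Let $g'(j)=g(j)$ if $|g(j)|\le t$, and $g'(j)=0$ otherwise. Then
$$\mathbb E\|g-g'\|^2\le n\,\mathbb E|g(1)|^4/t^2\le Cn/t^2.$$
The covariance matrix $\Omega$ of $\nu$ is invertible, because $M$ lies in no hyperplane. Put $H=t\max_{q\in M}|\Omega^{-1}q|$. Given $g$, choose points $z(j)\in M$ independently, with densities
$$q\mapsto1+\langle\Omega^{-1}q,g'(j)\rangle/H$$
with respect to $\nu$. These functions are nonnegative and have integral one.

The $g'(j)$ are independent and centred, so $z$ has law $\nu^{\otimes n}$. Also $\mathbb E[z\mid g]=g'/H$. Jensen's inequality gives
$$\mathbb E\sup_{u\in W}\langle u,g'\rangle\le H\,\mathbb E\sup_{u\in W}\langle u,z\rangle.$$
Adding $\mathbb E\|g-g'\|$ proves the lemma. ∎

*Proof of Corollary 4.1, part 2.* Put $t=\sqrt{(\log\alpha)/\lambda}$ and $p=e^{-t^2}=\alpha^{-1/\lambda}$. For large $\alpha$, we have $t\ge r+1$.

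Consider the grid of points of $\mathbb T^n$ whose coordinates are roots of unity of order dividing $\lceil2\pi\alpha\rceil$. It has at most $(7\alpha)^n$ points and is a $\sqrt n/\alpha$-net. For a grid point $x'$, the entries of $Gx'$ are independent, and each exceeds $t$ in modulus with probability $p$. By Chernoff's inequality, fewer than $pm/2$ of them do so with probability at most $e^{-pm/8}$.

Since $pm\ge\alpha^{1-1/\lambda}n$, a union bound applies for large $\alpha$. With probability tending to one, every grid point has at least $pm/2$ such entries, and also $\|G\|\le3\sqrt\alpha$ (see [23]). If $x\in A\cap B$ and $x'$ is a nearest grid point, then
$$\tfrac12\alpha^{1-1/\lambda}n\le pm/2\le\|G(x-x')\|^2\le9n/\alpha.$$
This is false for large $\alpha$. ∎

## References

[1] Srivastava, K.S., Pattanaik, S.R.: Douglas-Rachford method for the feasibility problem involving a circle and a disc. Preprint, Optimization Online (2018).

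[2] Douglas, J., Rachford, H.H.: On the numerical solution of heat conduction problems in two and three space variables. Trans. Amer. Math. Soc. 82, 421-439 (1956).

[3] Lions, P.L., Mercier, B.: Splitting algorithms for the sum of two nonlinear operators. SIAM J. Numer. Anal. 16, 964-979 (1979).

[4] Elser, V., Rankenburg, I., Thibault, P.: Searching with iterated maps. Proc. Natl. Acad. Sci. USA 104, 418-423 (2007).

[5] Bauschke, H.H., Combettes, P.L., Luke, D.R.: Phase retrieval, error reduction algorithm, and Fienup variants: a view from convex optimization. J. Opt. Soc. Amer. A 19, 1334-1345 (2002).

[6] Hesse, R., Luke, D.R.: Nonconvex notions of regularity and convergence of fundamental algorithms for feasibility problems. SIAM J. Optim. 23, 2397-2419 (2013).

[7] Phan, H.M.: Linear convergence of the Douglas-Rachford method for two closed sets. Optimization 65, 369-385 (2016).

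[8] Chen, P., Fannjiang, A.: Fourier phase retrieval with a single mask by Douglas-Rachford algorithm. arXiv:1509.00888.

[9] Li, G., Pong, T.K.: Douglas-Rachford splitting for nonconvex optimization with application to nonconvex feasibility problems. Math. Program. 159, 371-401 (2016).

[10] Borwein, J.M., Sims, B.: The Douglas-Rachford algorithm in the absence of convexity. In: Fixed-Point Algorithms for Inverse Problems in Science and Engineering, 93-109. Springer (2011).

[11] Benoist, J.: The Douglas-Rachford algorithm for the case of the sphere and the line. J. Global Optim. 63, 363-380 (2015).

[12] Aragón Artacho, F.J., Borwein, J.M., Tam, M.K.: Global behavior of the Douglas-Rachford method for a nonconvex feasibility problem. J. Global Optim. 65, 309-327 (2016).

[13] Dao, M.N., Tam, M.K.: A Lyapunov-type approach to convergence of the Douglas-Rachford algorithm. arXiv:1706.04846.

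[14] Bauschke, H.H., Dao, M.N.: On the finite convergence of the Douglas-Rachford algorithm for solving (not necessarily convex) feasibility problems in Euclidean spaces. SIAM J. Optim. 27, 507-537 (2017).

[15] Borwein, J.M., Giladi, O.: Ergodic behaviour of a Douglas-Rachford operator away from the origin. arXiv:1708.09068.

[16] Borwein, J.M., Lindstrom, S.B., Sims, B., Schneider, A., Skerritt, M.P.: Dynamics of the Douglas-Rachford method for ellipses and p-spheres. Set-Valued Var. Anal. 26, 385-403 (2018).

[17] Rothvoss, T.: Constructive discrepancy minimization for convex sets. SIAM J. Comput. 46, 224-234 (2017).

[18] Lovett, S., Meka, R.: Constructive discrepancy minimization by walking on the edges. SIAM J. Comput. 44, 1573-1582 (2015).

[19] Lyubarskii, Y., Vershynin, R.: Uncertainty principles and vector quantization. IEEE Trans. Inform. Theory 56, 3491-3501 (2010).

[20] Idel, M., Wolf, M.M.: Sinkhorn normal form for unitary matrices. Linear Algebra Appl. 471, 76-84 (2015).

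[21] Führ, H., Rzeszotnik, Z.: On biunimodular vectors for unitary matrices. Linear Algebra Appl. 484, 86-129 (2015).

[22] Ledoux, M.: The Concentration of Measure Phenomenon. American Mathematical Society (2001).

[23] Vershynin, R.: High-Dimensional Probability. Cambridge University Press (2018).

[24] Rudelson, M., Vershynin, R.: On sparse reconstruction from Fourier and Gaussian measurements. Comm. Pure Appl. Math. 61, 1025-1045 (2008).

[25] Foucart, S., Rauhut, H.: A Mathematical Introduction to Compressive Sensing. Birkhäuser (2013).

[26] Royen, T.: A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. Far East J. Theor. Stat. 48, 139-145 (2014).

[27] Erbe, L.H., Zhang, B.G.: Oscillation of discrete analogues of delay equations. Differential Integral Equations 2, 300-309 (1989).
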